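\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of Strict Rate-Distortion Bounds for the $\varepsilon$-Insensitive Distortion Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual way to show that a rate-distortion function exceeds its Shannon lower bound is to invoke an equality criterion and then rule out a deconvolution. Watanabe computed the bound for the $\varepsilon$-insensitive distortion measure, $\varepsilon>0$, and showed in this way that neither the Laplacian nor the Gaussian source ever attains it. In this paper, we derive both the bound and its strictness from Gibbs' inequality, by multiplying the usual comparison density by one plus a small cosine. For every real source with finite differential entropy and characteristic function $P$, the gap is at least $\frac14\min_{0\le\omega\le\pi/\varepsilon}|P(\omega)|^2$ at every distortion. This number is positive for the Laplacian and Gaussian sources. For these two sources we also recover Watanabe's upper bounds, with a smaller Laplacian constant at zero distortion.
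\end{abstract}

\section{Introduction}
For a difference distortion measure, the first estimate of the rate-distortion function $R(D)$ is the Shannon lower bound (SLB) $R_L(D)$, and the first question is whether it is exact. The classical criterion says that it is exact precisely when the source is the convolution of some distribution with a maximum-entropy noise \cite[Th.~4.3.1]{Berger}. For norm-based distortion measures, the gap tends to zero with $D$ under mild entropy conditions \cite{Koch}.

Watanabe \cite{W13,W16} studied this question for the $\varepsilon$-insensitive loss of support vector regression. His main result has two parts: a closed-form SLB for all sources with finite differential entropy, and the inequality $R(D)>R_L(D)$ at all $D$ for the Laplacian and Gaussian sources. The proof in \cite{W13}, to which our comparisons refer, quotes the general SLB and the equality criterion. It then computes and factors the Fourier transform of the noise and treats the two sources separately. For the Laplacian source, the deconvolved transform is unbounded in one range of slopes, and the sign of the SLB handles the other range. For the Gaussian source, a partial deconvolution is inverted and found to take negative values.

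In this paper, we prove both parts by one argument. The Fourier transform of the noise changes sign, so there is a cosine that averages to zero against every translate of the noise. Multiplying the noise density by one plus a small multiple of this cosine preserves its normalization, and Gibbs' inequality then gives the SLB with an extra term. No deconvolution or separation into cases is needed. Nor do we use the equality criterion, whose necessity part must deal with whether the infimum defining $R(D)$ is attained. The conclusion is also stronger, since the extra term is explicit and independent of $D$. The whole proof is in Sections~\ref{sec:rd}--\ref{sec:strict}. The later sections specialize it and treat the accompanying upper bounds.

The ingredients are classical. Inequality~(\ref{eq:gibbs}) below is the elementary half of the dual description of $R(D)$ \cite{Berger,Csiszar}; see \cite[Th.~2]{Xu} for a recent formulation. That a real Fourier zero yields a sinusoid orthogonal to all translates is the easy direction of Wiener's Tauberian theorem \cite{Wiener}. Such zeros are a standard obstruction to convolution decompositions, and Dytso {\it et al.} used them for generalized Gaussian laws \cite{DytsoA}, for which they also studied attainment of the SLB \cite{DytsoB}. In the opposite direction, Ezzeddine {\it et al.} \cite{Ezz} used the absence of zeros to force a dual variable to be constant under a Cauchy fidelity. The step taken here is to insert the sinusoid directly into the lower bound.

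\section{Bounds for the $\varepsilon$-Insensitive Distortion Measure}
\subsection{Rate-Distortion Function and Gibbs' Inequality}
\label{sec:rd}
Throughout, the source $X$ is a real random variable with density $p$, finite differential entropy $h(p)=-E\log p(X)$, and characteristic function $P(\omega)=Ee^{i\omega X}$. Logarithms are natural. Fix $\varepsilon>0$, let $\rho(z)=\max\{|z|-\varepsilon,0\}$, and define
\begin{equation}
R(D)=\inf\{I(X;Y): E\rho(X-Y)\le D\} \label{eq:rd}
\end{equation}
for $D\ge0$. The infimum is over all real random variables $Y$ jointly distributed with $X$.

If $I(X;Y)$ is finite, then $X$ has a conditional density $f(x|y)$ given $Y=y$, and $I(X;Y)=h(p)+E\log f(X|Y)$. Let $k(x|y)>0$ be a probability density in $x$ for each $y$, with $\log k(X|Y)$ integrable. From $\log t\le t-1$,
\[
E\log\frac{k(X|Y)}{f(X|Y)}\le E\int k(x|Y)\,dx-1=0 .
\]
This gives Gibbs' inequality in the form
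\begin{equation}
I(X;Y)\ge h(p)+E\log k(X|Y), \label{eq:gibbs}
\end{equation}
which holds trivially when $I(X;Y)=\infty$.

\subsection{Shannon Lower Bound}
Given $D>0$, put $\tilde D=D/(2\varepsilon)$ and let $\lambda$ be the positive root of $\lambda(1+\varepsilon\lambda)D=1$, that is,
\[
1/\lambda=\varepsilon\Bigl(\tilde D+\sqrt{\tilde D^2+2\tilde D}\Bigr).
\]
The slope parameter of \cite{W13} is $s=-\lambda$. The noise density is
\[
g(z)=\frac{e^{-\lambda\rho(z)}}{C},\qquad C=2\Bigl(\varepsilon+\frac1\lambda\Bigr).
\]
Every $Y$ admissible in Eq.~(\ref{eq:rd}) satisfies
\begin{align}
h(p)+E\log g(X-Y)&\ge h(p)-\log C-\lambda D \nonumber\\
&\equiv R_L(D). \label{eq:slb}
\end{align}
Substituting the value of $\lambda$, we find
\begin{align}
R_L(D)={}&h(p)-\log(2\varepsilon)+\tilde D-\sqrt{\tilde D^2+2\tilde D}\nonumber\\
&-\log\Bigl(1+\tilde D+\sqrt{\tilde D^2+2\tilde D}\Bigr). \label{eq:closed}
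\end{align}
This is the expression in \cite[Th.~1]{W13}, and it extends continuously to $D=0$. The choice $k(x|y)=g(x-y)$ in Eq.~(\ref{eq:gibbs}) already proves $R(D)\ge R_L(D)$. We now make a better choice.

\subsection{Strictness of the Lower Bound}
\label{sec:strict}
The continuous function $G(\omega)=\int g(z)\cos(\omega z)\,dz$ equals $1$ at $\omega=0$. At $\omega=\pi/\varepsilon$, the flat part of $g$ covers one full period of the cosine. Only the two tails contribute, so
\[
G(\omega)=-\frac2C\int_0^\infty e^{-\lambda t}\cos(\omega t)\,dt
=-\frac{2\lambda}{C(\lambda^2+\omega^2)}<0 .
\]
Hence $G(\omega_0)=0$ for some $\omega_0\in(0,\pi/\varepsilon)$.

Write $P(\omega_0)=2ae^{i\theta}$ with $0\le a\le\frac12$ and $\theta$ real, so that $E\cos(\omega_0X-\theta)=2a$. Take
\[
k(x|y)=g(x-y)\bigl\{1+a\cos(\omega_0x-\theta)\bigr\}.
\]
This is a positive probability density in $x$ for every $y$, because $g$ is even and therefore
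\[
\int g(x-y)\cos(\omega_0x-\theta)\,dx=G(\omega_0)\cos(\omega_0y-\theta)=0 .
\]
Apply Eqs.~(\ref{eq:gibbs}) and (\ref{eq:slb}), followed by $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$.\footnote{The difference of the two sides vanishes at $0$, and its derivative $t(1+2t)/(1+t)$ has the sign of $t$ for $t>-\frac12$.} For every admissible $Y$,
\begin{align*}
I(X;Y)-R_L(D)&\ge E\log\bigl\{1+a\cos(\omega_0X-\theta)\bigr\}\\
&\ge 2a^2-a^2=\tfrac14|P(\omega_0)|^2 .
\end{align*}
Taking the infimum over $Y$ proves the following theorem for $D>0$. The case $D=0$ follows from $R(0)\ge R(D)$ on letting $D\downarrow0$.

\begin{theorem}
\label{thm:main}
Let $\varepsilon>0$, and let the source have a density on $\mathbf R$ with finite differential entropy and characteristic function $P$. Then, for all $D\ge0$,
\[
R(D)\ge R_L(D)+\frac14\min_{0\le\omega\le\pi/\varepsilon}|P(\omega)|^2,
\]
where $R_L$ is given by Eq.~(\ref{eq:closed}). In particular, $R(D)>R_L(D)$ for all $D\ge 0$ if $P$ has no zero in $[0,\pi/\varepsilon]$.
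\end{theorem}

The Laplacian and Gaussian characteristic functions, $\alpha^2/(\alpha^2+\omega^2)$ and $e^{-\sigma^2\omega^2/2}$, have no real zeros. Both parts of Watanabe's result are thus proved. Strictness does require some hypothesis on the source: for $p=g$, the reproduction $Y=0$ gives $R(D)=0=R_L(D)$ at the distortion that defines $g$.

\subsection{Upper Bound for Sources with Finite Variance}
To estimate the gap from above, we use the additive test channel of \cite{Berger,W13}. Suppose that $X$ has finite variance $v_p$, and let $Z\sim g$ be independent of $X$. Then $E\rho(Z)=2/(C\lambda^2)=D$, and so $h(g)=h(p)-R_L(D)$. With $b=1/\lambda$, the variance of $Z$ is
\begin{equation}
v(D)=\frac{\varepsilon^3/3+\varepsilon^2b+2\varepsilon b^2+2b^3}{\varepsilon+b}. \label{eq:var}
\end{equation}
For $D=0$ we take $g$ uniform on $[-\varepsilon,\varepsilon]$ and $b=0$. The same values of $E\rho(Z)$, $h(g)$ and $v(D)$ apply, and $v(D)\to v(0)=\varepsilon^2/3$ as $D\downarrow0$.

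The reproduction $Y=X+Z$ is admissible. It has a bounded density and finite variance, so its differential entropy is finite and $I(X;Y)=h(Y)-h(g)$. Gibbs' inequality gives $h(Y)\le-E\log r(Y)$ for any probability density $r$. Therefore
\begin{equation}
R(D)-R_L(D)\le-E\log r(X+Z)-h(p). \label{eq:up}
\end{equation}
Choosing $r$ Gaussian with the mean and variance of $X+Z$ yields the Gaussian entropy bound of \cite{W13},
\begin{equation}
R(D)-R_L(D)\le\tfrac12\log\bigl\{2\pi e(v_p+v(D))\bigr\}-h(p). \label{eq:ge}
\end{equation}

\section{The Gap for Laplacian and Gaussian Sources}
\subsection{Laplacian Source}
Let $p(x)=\frac\alpha2e^{-\alpha|x|}$ with $\alpha>0$, so that $h(p)=1+\log(2/\alpha)$. The minimum in Theorem~\ref{thm:main} is attained at $\omega=\pi/\varepsilon$. For the upper bound, symmetry of $X$ gives
\begin{align}
E|X+z|&=|z|+2E\max\{X-|z|,0\}\nonumber\\
&=|z|+e^{-\alpha|z|}/\alpha. \label{eq:abs}
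\end{align}
With $r=p$, the right side of Eq.~(\ref{eq:up}) is therefore $E[\alpha|Z|+e^{-\alpha|Z|}-1]$. Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we arrive at the following bounds.

\begin{corollary}
\label{cor:lap}
For the Laplacian source, $\varepsilon>0$ and $D\ge0$,
\[
\frac14\Bigl(\frac{\alpha^2\varepsilon^2}{\alpha^2\varepsilon^2+\pi^2}\Bigr)^2
\le R(D)-R_L(D)\le\frac{\alpha^2v(D)}2 .
\]
\end{corollary}

At $D=0$ the right side is $(\alpha\varepsilon)^2/6$. The corresponding estimate in \cite{W13} is $(\alpha\varepsilon)^2/2+O(\varepsilon^3)$.

Equation~(\ref{eq:up}) also implies the analytic upper bound \cite[Eq.~(27)]{W13} at every $D>0$, without a computation of the density of $X+Z$. Put $u=\alpha\varepsilon$ and $w=\alpha/\lambda$. In our notation, that bound reads
\begin{equation}
R(D)-R_L(D)\le-\log m+\alpha D+m-1, \label{eq:au}
\end{equation}
where
\[
m=\frac{2w+1-e^{-2u}}{2(u+w)(1+w)}.
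\]
To prove it, integrate over the three pieces of $g$ to get
\[
Ee^{-\alpha|Z\pm\varepsilon|}
=\frac1C\Bigl(\frac{1-e^{-2u}}{\alpha}+\frac{1+e^{-2u}}{\alpha+\lambda}\Bigr)=m .
\]
Since $\rho(y)=\frac12(|y-\varepsilon|+|y+\varepsilon|)-\varepsilon$, Eq.~(\ref{eq:abs}) gives $\alpha E\rho(X+Z)=\alpha D+m$. The density $r(y)=\alpha e^{-\alpha\rho(y)}/(2+2u)$ in Eq.~(\ref{eq:up}) now yields Eq.~(\ref{eq:au}) with $\log(1+u)$ in place of $-\log m$. Finally, $\tanh u\le u$ is equivalent to $(1+u)(1-e^{-2u})\le2u$, so
\[
(1+u)m\le\frac{u+w+uw}{(u+w)(1+w)}\le1 .
\]
Thus $\log(1+u)\le-\log m$, and Eq.~(\ref{eq:au}) follows.

\subsection{Gaussian Source}
Let $X$ be Gaussian with variance $\sigma^2>0$, so that $h(p)=\frac12\log(2\pi e\sigma^2)$ and $|P(\omega)|^2=e^{-\sigma^2\omega^2}$. Substitution into Theorem~\ref{thm:main} and Eq.~(\ref{eq:ge}) gives the next statement.

\begin{corollary}
\label{cor:gau}
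For the Gaussian source, $\varepsilon>0$ and $D\ge0$,
\[
\frac14e^{-\pi^2\sigma^2/\varepsilon^2}\le R(D)-R_L(D)
\le\frac12\log\Bigl(1+\frac{v(D)}{\sigma^2}\Bigr).
\]
\end{corollary}

At $D=0$ the right side is at most $\varepsilon^2/(6\sigma^2)$, in agreement with \cite{W13}.

\section{Numerical Values}
Table~\ref{tab} lists the bounds for sources of unit variance ($\alpha=\sqrt2$, $\sigma=1$). The lower bounds are those of Corollaries~\ref{cor:lap} and \ref{cor:gau}, rounded down. The upper bounds are $(\alpha\varepsilon)^2/6$ and $\varepsilon^2/(6\sigma^2)$, rounded up. The two sides are far apart for small $\varepsilon$, and we do not claim that either is sharp.

\begin{table}[ht]
\caption{Bounds on $R(D)-R_L(D)$ in nats}
\label{tab}
\centering
\begin{tabular}{lccc}
\hline
Source & $\varepsilon$ & Lower, all $D$ & Upper, $D=0$\\
\hline
Laplacian & $0.1$ & $1.0\times10^{-6}$ & $3.4\times10^{-3}$\\
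Laplacian & $1$ & $7.0\times10^{-3}$ & $0.34$\\
Gaussian & $0.1$ & $\frac14e^{-100\pi^2}$ & $1.7\times10^{-3}$\\
Gaussian & $1$ & $1.2\times10^{-5}$ & $0.17$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
One sign change and Gibbs' inequality give the SLB for the $\varepsilon$-insensitive distortion measure together with an explicit remainder. For fixed $\varepsilon>0$, the remainder is positive for every source with finite differential entropy whose characteristic function has no zero in $[0,\pi/\varepsilon]$. For such sources, which include the Laplacian and the Gaussian, the SLB is never attained, and the gap stays bounded away from zero even as $D\to0$. The argument does not determine the true order of the gap as $\varepsilon\to0$.

\end{document}
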